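\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{ex}{Example}
\newcommand{\R}{\mathbb{R}}

\title{Why do stabilizability and growth conditions yield infinite horizon
optimal controls?\\ A short proof and a correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A theorem of Sakamoto states that an exponentially stabilizable control-affine
system, under growth and zero-state detectability conditions, has an infinite
horizon optimal control whose trajectory tends to the origin. We derive the
existence assertion from one differential inequality and a standard compactness
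argument. The proof needs no detectability and admits the previously excluded
endpoint of the growth conditions. The convergence assertion is false as stated,
as a planar example shows. The same compactness argument proves it when the
motions with zero output are stable as well as convergent. This extra condition
holds, for instance, if the linearization is detectable.
\end{abstract}

\noindent\textbf{Key words.} Optimal control, Infinite horizon, Stabilizability,
Detectability, Homoclinic orbit.

\noindent\textbf{AMS subject classifications.} 49J15, 93C10, 93D20

\section{Introduction}
Optimal control problems (OCPs) on an infinite horizon are a standard means of
designing regulators. Such a design rests on two facts: the infimum of the cost
is attained, and the minimizer brings the state to the equilibrium. For linear
systems with quadratic cost, both follow from stabilizability and detectability.
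For nonlinear systems, existence is usually obtained by the Direct Method, for
which we refer to \cite{Cesari}. The main task is then to keep the trajectories
of a minimizing sequence bounded.

Sakamoto \cite[Theorem~2.6]{Sakamoto} treats exponentially stabilizable
control-affine systems whose growth at infinity is limited in terms of the state
penalty. Assuming zero-state detectability, his theorem asserts both of the facts
above.\footnote{All statements and numbers quoted from \cite{Sakamoto} are those
of the arXiv version. We have not compared them with the journal version.}
It is applied to stable manifolds and to the turnpike property in
\cite{Sakamoto,SZ}. The only earlier proof known to us is the original one. It
first argues that each trajectory of finite cost converges, using a local
existence theorem uniform in the initial time, Barbalat's Lemma and a continuous
dependence theorem for Carath\'eodory equations. It then bounds a minimizing
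sequence by contradiction, comparing the duration and the length of large
excursions, and finally applies the Direct Method.

In this paper we observe that, far from the origin, the growth conditions give
\[
\frac{d}{dt}\log|x(t)|\leqslant \text{constant}\times\text{running cost}.
\]
This bounds a whole trajectory in terms of its cost and its initial point, and it
replaces everything that precedes the Direct Method. One compactness lemma then
gives existence when applied to a minimizing sequence, and gives the asymptotic
behavior when applied to the tails of one trajectory. In the language of Willems
\cite{Willems}, a truncated logarithm is a storage function. Coercive storage
functions are used as a source of compactness in infinite horizon OCPs by Della
Rossa, Freddi and Alves Lima \cite{DFA}; our point is that the hypotheses of
\cite{Sakamoto} supply an explicit one. The use of tails is taken from
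\cite[Proposition~2.5]{Sakamoto}, and our last step is a variant of the usual
converging-input converging-state argument (see \cite{Sontag}).

The existence assertion is thus proved in full, under weaker hypotheses. The
convergence assertion, however, \emph{is false as stated}. Detectability in
\cite{Sakamoto} requires only that motions with zero output tend to the origin.
Under this definition we prove $\liminf_{t\to\infty}|x(t)|=0$, and we show by an
example that the lower limit cannot be replaced by a limit. We prove convergence
when those motions are also stable, which is part of the definition of
detectability in \cite{SJK,EM}. El-Hawwary and Maggiore \cite[\S~6]{EM} explain
the importance of this distinction for passivity-based control by means of
homoclinic orbits. Our example carries their observation over to optimal control.

The proof occupies \S~\ref{sec:existence} and consists of Lemma~\ref{lem:compact}
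and Theorem~\ref{thm:main}. That section also contains a short proof of the
companion result for exponentially stable systems. In \S~\ref{sec:detect} we give
criteria for the stability condition, followed by the counterexample. Two
applications of the endpoint growth condition are given in \S~\ref{sec:appl}.

\section{Existence of optimal control}\label{sec:existence}
Consider the system and the cost
\begin{gather}
\dot x=f(x)+g(x)u,\label{eq:sys}\\
J(x,u)=\int_0^\infty \Bigl(\tfrac12|u(t)|^2+h(x(t))\Bigr)\,dt.\label{eq:cost}
\end{gather}
Throughout, $f:\R^n\to\R^n$, $g:\R^n\to\R^{n\times m}$ and $h:\R^n\to[0,\infty)$
are locally Lipschitz, with $f(0)=0$ and $h(0)=0$. We write $L^2$ for
$L^2((0,\infty);\R^m)$ and $\|\cdot\|_2$ for its norm. An initial point and a
control $u\in L^2$ determine a unique maximal Carath\'eodory solution $x$ of
\eqref{eq:sys} (see \cite[\S~I.5]{Hale}). If $x$ is defined on $[0,\infty)$, we
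call $(x,u)$ a \emph{process}. As in \cite{Sakamoto}, a control whose solution
escapes in finite time has infinite cost. A process of finite cost, and likewise
its control, is \emph{optimal} if it minimizes $J$ among the processes with the
same initial point.

The following lemma is the classical compactness step of the Direct Method.

\begin{lemma}\label{lem:compact}
Let $(x_k,u_k)$ be processes with $\sup_k J(x_k,u_k)<\infty$ and
$\sup_{k,t}|x_k(t)|<\infty$. Then there is a process $(x,u)$ such that, along a
subsequence, $x_k\to x$ uniformly on bounded intervals and
$J(x,u)\leqslant\liminf J(x_k,u_k)$.
\end{lemma}

\begin{proof}
The $u_k$ are bounded in $L^2$, so we may assume that $u_k\to u$ weakly. If $M$
bounds $|f|$ and $\|g\|$ on a ball containing all the trajectories, then
\[
|x_k(t)-x_k(s)|\leqslant M|t-s|+M\|u_k\|_2\,|t-s|^{1/2}.
\]
By the Arzel\`a--Ascoli Theorem we may also assume that $x_k\to x$ uniformly on
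bounded intervals. In the identity
\[
x_k(t)=x_k(0)+\int_0^t f(x_k)\,ds+\int_0^t g(x)u_k\,ds
+\int_0^t\bigl(g(x_k)-g(x)\bigr)u_k\,ds,
\]
the last integral tends to $0$ by the Cauchy--Schwarz inequality. The first two
tend to $\int_0^tf(x)\,ds$ and $\int_0^tg(x)u\,ds$. Hence $(x,u)$ is a process.
The inequality for $J$ follows from the weak lower semicontinuity of
$\|\cdot\|_2$ and from Fatou's Lemma applied to $h(x_k)$.
\end{proof}

\subsection{Exponentially stable case}
We first recover \cite[Theorem~2.3]{Sakamoto}, without a converse Lyapunov
theorem. This subsection is not used later.

\begin{theorem}\label{thm:stable}
Assume that $f$ is globally Lipschitz, that $g$ is bounded, and that there are
$K,\mu>0$ such that all solutions of $\dot y=f(y)$ satisfy
$|y(t)|\leqslant Ke^{-\mu t}|y(0)|$ for $t\geqslant0$. Then an optimal control
exists for every initial point $x_0$, and $x(t)\to0$ for every process $(x,u)$.
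\end{theorem}

\begin{proof}
Fix $\tau>0$ with $Ke^{-\mu\tau}\leqslant1/2$. Let $\ell$ be a Lipschitz constant
of $f$ and put $c=\sqrt\tau\,e^{\ell\tau}\sup\|g\|$. Comparing a process with the
free solution starting at $x(t)$, we obtain from Gronwall's inequality
\[
|x(t+s)|\leqslant Ke^{-\mu s}|x(t)|+c\|u\|_{L^2(t,\infty)}
\qquad(t\geqslant0,\ 0\leqslant s\leqslant\tau).
\]
The case $t=0$ gives $|x|\leqslant K|x(0)|+2c\|u\|_2$ on $[0,\tau]$. The case
$s=\tau$ extends this bound to $[0,\infty)$ by induction, and then yields
$\limsup|x(t)|\leqslant\frac12\limsup|x(t)|$, that is, $x(t)\to0$. The control
$u=0$ has finite cost, since $h$ is locally Lipschitz and $h(0)=0$. By the bound
just proved, Lemma~\ref{lem:compact} applies to a minimizing sequence from $x_0$,
and the limit is optimal.
\end{proof}

\subsection{Exponentially stabilizable case}
We call \eqref{eq:sys} \emph{exponentially stabilizable on} $U\subset\R^n$ if
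there is a $C^1$ feedback $u=\kappa(x)$ with $\kappa(0)=0$ under which every
solution starting in $U$ decays exponentially. Every $x_0\in U$ is then the
initial point of a process of finite cost, because $\kappa$ and $h$ vanish at $0$
and are Lipschitz on a ball containing the closed loop trajectory. This is our
only use of stabilizability.

\begin{definition}\label{def:detect}
A \emph{zero-output motion} is a solution $z:[0,\infty)\to\R^n$ of $\dot z=f(z)$
with $h(z(t))=0$ for all $t\geqslant0$. We consider two properties of the pair
$(f,h)$.
\begin{itemize}
\item[(D)] Every zero-output motion tends to $0$ as $t\to\infty$.
\item[(S)] For each $\varepsilon>0$ there is a $\delta\in(0,\varepsilon)$ such
that every zero-output motion with $|z(0)|\leqslant\delta$ satisfies
$|z(t)|<\varepsilon$ for all $t\geqslant0$.
\end{itemize}
\end{definition}

\begin{theorem}\label{thm:main}
Assume that there are constants $p,c_f,c_g,c_h>0$ and
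$0\leqslant\theta\leqslant1$ such that, for all sufficiently large $|x|$,
\begin{equation}\label{eq:growth}
|f(x)|\leqslant c_f|x|^{p+\theta},\qquad
\|g(x)\|\leqslant c_g|x|^{p/2+\theta},\qquad
h(x)\geqslant c_h|x|^p .
\end{equation}
\begin{itemize}
\item[\rm(i)] If some process starting at $x_0$ has finite cost, then an optimal
control exists for $x_0$. In particular, if \eqref{eq:sys} is exponentially
stabilizable on $U$, then one exists for every $x_0\in U$.
\item[\rm(ii)] If {\rm(D)} holds, then every process of finite cost satisfies
$\liminf_{t\to\infty}|x(t)|=0$.
\item[\rm(iii)] If {\rm(D)} and {\rm(S)} hold, then every process of finite cost,
and so every optimal one, satisfies $x(t)\to0$ as $t\to\infty$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Choose $R\geqslant1$ so that \eqref{eq:growth} holds for $|x|\geqslant R$,
and put $c=c_g+(c_f+c_g)/c_h$. For $|x|\geqslant R$ we have
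$|x|^\theta\leqslant|x|$ and $|x|^{p/2}|u|\leqslant\frac12|x|^p+\frac12|u|^2$, so
\[
|f(x)+g(x)u|\leqslant|x|\bigl(c_f|x|^p+c_g|x|^{p/2}|u|\bigr)
\leqslant c\,|x|\bigl(\tfrac12|u|^2+h(x)\bigr).
\]
Along a process, $w(t)=\log\max\{|x(t)|,R\}$ is locally absolutely continuous.
Almost everywhere, $\dot w\leqslant|\dot x|/|x|$ where $|x|>R$, and $\dot w=0$
elsewhere. Thus $\dot w\leqslant c(\frac12|u|^2+h(x))$, and integration gives
\begin{equation}\label{eq:bound}
|x(t)|\leqslant\max\{|x(0)|,R\}\,e^{cJ(x,u)}\qquad(t\geqslant0).
\end{equation}
Hence Lemma~\ref{lem:compact} applies to a minimizing sequence from $x_0$, and
the limit is optimal.

(ii) Let $J(x,u)<\infty$ and let $s_k\to\infty$. The tails
$(x(s_k+\cdot),u(s_k+\cdot))$ are processes whose costs tend to $0$, and their
states are uniformly bounded by \eqref{eq:bound}. The limit given by
Lemma~\ref{lem:compact} has cost $0$. Thus, along a subsequence,
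\begin{equation}\label{eq:tails}
x(s_k+\cdot)\to z\ \text{ uniformly on bounded intervals, with $z$ a zero-output
motion.}
\end{equation}
In particular $\liminf_{t\to\infty}|x(t)|\leqslant|z(T)|$ for every $T$, and
$z(T)\to0$ as $T\to\infty$ by (D).

(iii) Suppose that $\limsup_{t\to\infty}|x(t)|>\varepsilon>0$, and take $\delta$
from (S). By (ii), $|x|$ passes from below $\delta$ to above $\varepsilon$ at
arbitrarily late times. So there are $s_k<t_k$ with $s_k\to\infty$ and
\[
|x(s_k)|=\delta,\qquad |x(t_k)|>\varepsilon,\qquad
|x|\geqslant\delta\ \text{ on }[s_k,t_k].
\]
The motion $z$ in \eqref{eq:tails} has $|z(0)|=\delta$. By (S),
$|z|<\varepsilon$ at all times, and by (D), $|z(T)|<\delta$ for some $T>0$. For
large $k$ in the subsequence, it follows that $|x|<\varepsilon$ on $[s_k,s_k+T]$
and that $|x(s_k+T)|<\delta$. The first fact places $s_k+T$ in $[s_k,t_k]$, and
the second excludes it from that interval. This is a contradiction.
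\end{proof}

\begin{remark}\label{rem:compare}
Theorem~2.6 of \cite{Sakamoto} assumes $f,g\in C^2$, $h\in C^1$, exponential
stabilizability on an open set $U$, and \eqref{eq:growth} with $\theta<1$, the
bound on $h$ holding for $|x|>\rho$. It also assumes that zero-output motions
starting in a neighborhood of the ball $|x|\leqslant\rho$ tend to $0$. Since
$h>0$ outside that ball, this is exactly (D). Hence (i) and (ii) hold under the
hypotheses of that theorem. Its conclusion that the optimal trajectory tends to
$0$ is claimed there without (S), and is refuted by
Proposition~\ref{prop:counter} below. Properties (D) and (S) together are
zero-state detectability in the sense of \cite[Chapter~2]{SJK}, in its global
form; see also \cite[Definition~4.2]{EM}. With that meaning of the term,
Theorem~\ref{thm:main} gives both conclusions of \cite[Theorem~2.6]{Sakamoto}.
\end{remark}

\section{Analysis of the detectability condition}\label{sec:detect}
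A zero-output motion has cost $0$ and is therefore an optimal trajectory. So (S)
is necessary if the origin is to be Lyapunov stable for the optimally controlled
system. It also holds automatically in the usual situations.

\begin{proposition}\label{prop:S}
Each of the following conditions implies {\rm(S)}.
\begin{itemize}
\item[\rm(i)] $h(x)>0$ for all sufficiently small $x\neq0$.
\item[\rm(ii)] $f$ is $C^1$, $h$ is $C^2$, and the pair
$(Q,A)=(D^2h(0),Df(0))$ is detectable, that is, $A+FQ$ is Hurwitz for some
matrix $F$.
\end{itemize}
\end{proposition}

\begin{proof}
In case (i), a zero-output motion that starts near $0$ starts at $0$ and stays
there. In case (ii), $\nabla h$ vanishes wherever $h$ does, since $h\geqslant0$.
Every zero-output motion therefore solves $\dot z=f(z)+F\nabla h(z)$. The origin
is stable for this equation, because its linearization $A+FQ$ is Hurwitz.
\end{proof}

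\begin{remark}
If $Q=C^\top C$, then $Q$ and $C$ have the same kernel, so $(Q,A)$ is detectable
exactly when $(C,A)$ is. This is assumed in the stable manifold theorem
\cite[Theorem~3.2(ii)]{Sakamoto}. The convergence of optimal trajectories used
there is thus valid, by Theorem~\ref{thm:main}(iii).
\end{remark}

We now show that (S) cannot be omitted from Theorem~\ref{thm:main}(iii). We take
an energy feedback of the kind used to swing up a pendulum \cite{AF}, which
drives the state toward a pair of homoclinic orbits (compare \cite[\S~6]{EM}).
As in inverse optimal design \cite{SJK}, we choose the penalty so that this
feedback is optimal. Consider
\begin{equation}\label{eq:duffing}
\dot x_1=x_2,\qquad \dot x_2=x_1-2x_1^3+u,\qquad
h(x)=\tfrac12E(x)^2x_2^2+\psi(E(x)),
\end{equation}
where $E(x)=\frac12(x_2^2-x_1^2+x_1^4)$ and
$\psi(s)=\operatorname{dist}(s,[0,1])^3$. Along solutions, $\dot E=x_2u$.

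\begin{proposition}\label{prop:counter}
Problem \eqref{eq:duffing} satisfies all the hypotheses of
\cite[Theorem~2.6]{Sakamoto}, listed in Remark~\ref{rem:compare}, with $U=\R^2$.
For every $x_0$ with $0<E(x_0)\leqslant1$, the optimal control is unique and its
trajectory does not tend to $0$.
\end{proposition}

\begin{proof}
\underline{Step 1: the hypotheses.} The maps $f$ and $g$ are polynomial, and $h$
is nonnegative and $C^2$ with $h(0)=0$. The feedback $u=2x_1^3-2x_1-x_2$ gives
the exponentially stable linear system $\dot x_1=x_2$, $\dot x_2=-x_1-x_2$. From
$(x_1^2-1)^2\geqslant0$ we get $E(x)\geqslant\frac12(|x|^2-1)$. For
$|x|\geqslant3$ this gives $E(x)-1\geqslant|x|$, and so $h(x)\geqslant|x|^3$.
Thus \eqref{eq:growth} holds with $p=3$, $\theta=0$ and $\rho=3$.

Along a zero-output motion $z$, the energy $E$ is a constant in $[0,1]$. If it
were positive, then $z_2\equiv0$ and $z$ would be an equilibrium. But the
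equilibria $(0,0)$ and $(\pm1/\sqrt2,0)$ have energies $0$ and $-1/8$. Hence $z$
lies in $\{E=0\}$. This set consists of the origin and the two orbits
$z_1=\pm1/\cosh t$, $z_2=\dot z_1$, which tend to $0$. So (D) holds.

\underline{Step 2: the optimal control.} Put $E_0=E(x_0)$. Completing the square
and using $\dot E=x_2u$, we have
\begin{equation}\label{eq:square}
\int_0^T\Bigl(\tfrac12u^2+h(x)\Bigr)dt=\tfrac12E_0^2-\tfrac12E(x(T))^2
+\int_0^T\Bigl(\tfrac12(u+Ex_2)^2+\psi(E)\Bigr)dt .
\end{equation}
For a process of finite cost, Theorem~\ref{thm:main}(ii) allows us to let
$T\to\infty$ along a sequence with $E(x(T))\to0$. Hence
$J\geqslant\frac12E_0^2$, and equality forces $u=-Ex_2$ almost everywhere.
Conversely, under the feedback $u=-Ex_2$ we have
\begin{equation}\label{eq:energy}
E(x(t))=E_0\exp\Bigl(-\int_0^tx_2^2\,ds\Bigr)\in(0,1].
\end{equation}
The closed loop solution is therefore bounded and defined on $[0,\infty)$. The
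last integral in \eqref{eq:square} vanishes along it, so its cost is at most
$\frac12E_0^2$. It is thus the unique optimal trajectory.

\underline{Step 3: failure of convergence.} Suppose that this trajectory tends to
$0$. Then, for all large $t$,
\[
\frac{d}{dt}(x_1x_2)=x_1^2+x_2^2-2x_1^4-Ex_1x_2\geqslant\tfrac12|x|^2 .
\]
Since $x_1x_2$ is bounded, $\int_0^\infty x_2^2\,dt<\infty$. By
\eqref{eq:energy}, $E(x(t))$ has a positive limit, which contradicts $x(t)\to0$.
\end{proof}

\begin{remark}
The step that fails in \cite{Sakamoto} is the last sentence of the proof of
Proposition~2.5. There, $x(t)\to0$ is inferred from \eqref{eq:tails} and
$z(t)\to0$, although \eqref{eq:tails} controls only intervals of bounded length.
\end{remark}

\begin{remark}
Under \eqref{eq:growth} and (D) alone, a process of finite cost still converges
in the mean: $T^{-1}\int_0^T|x|\,dt\to0$. Indeed, given $\varepsilon>0$, there is
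an integer $N$ such that each $s\geqslant N$ admits a $\tau\in[1,N]$ with
$\int_s^{s+\tau}|x|\,dt\leqslant\varepsilon\tau$. Otherwise \eqref{eq:tails},
applied to times $s_N\geqslant N$ at which this fails, would give a zero-output
motion with $\int_0^\tau|z|\,dt\geqslant\varepsilon\tau$ for all
$\tau\geqslant1$, contrary to (D). Placing such intervals end to end from time
$N$ gives $\int_0^T|x|\,dt\leqslant\varepsilon T+2N\sup|x|$.
\end{remark}

\section{Applications}\label{sec:appl}
For $h(x)=\frac12|x|^2$, the only zero-output motion is $z\equiv0$, so (D) and
(S) hold. With $p=2$ and the endpoint value $\theta=1$, condition
\eqref{eq:growth} allows $f$ to grow cubically and $g$ quadratically. The two
systems below have cubic drift and are treated in \cite[\S~4]{Sakamoto} by an
additional cutoff argument. For this $h$, Theorem~\ref{thm:main} applies to them
directly. It gives an optimal control, with trajectory tending to $0$, from every
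initial point. We only need to exhibit a process of finite cost.

\begin{ex}
Let $\dot x_1=-x_1+x_1^2x_2$, $\dot x_2=x_3$, $\dot x_3=u$. On $[0,\tau]$, let
$x_2$ be the cubic polynomial with the given initial value and slope, and with
zero value and slope at $\tau$. Put $u=\ddot x_2$ on $[0,\tau]$ and $u=0$
afterwards. This polynomial is bounded on $[0,\tau]$ uniformly in
$\tau\in(0,1]$, so $x_1$ exists on $[0,\tau]$ if $\tau$ is small. For $t>\tau$ we
have $x_2=x_3=0$ and $\dot x_1=-x_1$. The cost is therefore finite.
\end{ex}

\begin{ex}
Let $\dot x_1=x_1^2+(1+x_1^2)x_2$, $\dot x_2=x_2^2+u$. With
$y=x_1^2+(1+x_1^2)x_2$, the map $x\mapsto(x_1,y)$ is a diffeomorphism of $\R^2$
fixing the origin, and $u$ enters $\dot y$ with the coefficient $1+x_1^2>0$. A
smooth feedback vanishing at $0$ therefore gives $\dot x_1=y$,
$\dot y=-x_1-y$. The system is thus exponentially stabilizable on $\R^2$.
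\end{ex}

\end{document}
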